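\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\allowdisplaybreaks[4]

\begin{document}

\title{Lower bounds for moments convergence of powered normal extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~For a fixed power index, two limits on the approximation of moments of powered normal extremes are established. Suppose that the normalizing constants have closed form, in the sense that they lie in a Hardy field and satisfy algebraic differential equations. Then no moment converges to its Gumbel limit faster than every power of $1/\log n$, although any given power can be attained. Under Hall's constants, the higher-order expansion of the $r$-th moment diverges, and the least error of its partial sums is asymptotic to an explicit constant times $(\log n)^{r+1/2}/n$.
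\end{quote}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent standard normal variables, with distribution function $\Phi$ and density $\phi$, and put $M_n=\max(X_1,\dots,X_n)$. Fix a power index $t>0$. We call $c_n>0$ and $d_n\in\R$ normalizing constants if
\begin{equation}\label{eq1.1}
\mathbb{P}(|M_n|^t\le c_nx+d_n)\to\Lambda(x)=\exp(-e^{-x}),\qquad x\in\R.
\end{equation}
The constants of Hall (1980) are
\begin{equation}\label{eq1.2}
c_n^*=tb_n^{t-2}-2b_n^{-2}\mathbb{I}\{t=2\},\qquad
d_n^*=b_n^t-2b_n^{-2}\mathbb{I}\{t=2\},
\end{equation}
where $b_n>0$ and $2\pi b_n^2\exp(b_n^2)=n^2$, so that $b_n^2\sim2\log n$. They give the best rate in \eqref{eq1.1}, namely $1/\log n$ for $t\ne2$ and $1/\log^2n$ for $t=2$.

Convergence of moments of extremes goes back to Pickands (1968), and expansions in the normal case to Nair (1981). Under \eqref{eq1.2}, Zhou and Ling (2016) expanded the distribution and the density of the powered extremes. Li and Peng (2016) then expanded each moment in powers of $b_n^{-2}$, with two correction terms. Expansions of arbitrary order are described by Nadarajah (2015) for normal extremes, and by Zarfaty et al. (2021) for moments of maxima under more general tails. Other work improves the normalization. Gasull et al. (2015) and Lei et al. (2025) studied the effect of the constants, Wadsworth et al. (2010) let the power vary with $n$, and Zhu and Xiao (2023) reached the rate $(\log n)^{-3}$ in distribution by a further monotone transform.

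The moment expansion of Li and Peng could be improved in two ways: by choosing better constants, or by taking more terms. Hall's optimality does not settle the first question, because it concerns the whole distribution. A single moment can be matched exactly, for instance the mean, by putting $\E|M_n|^t$ into $d_n$. The question is whether constants given by a formula can come close to this.

We use a wide notion of formula. A \emph{Hardy field} is a field of germs at $+\infty$ of real differentiable functions which is closed under differentiation. Its nonzero elements eventually have constant sign. We say that finitely many functions of a real variable $x$ have \emph{closed form} if their germs lie in a common Hardy field and each of them satisfies an equation
\begin{equation}\label{eq1.3}
P\big(x,g(x),g'(x),\dots,g^{(q)}(x)\big)=0
\end{equation}
with a nonzero real polynomial $P$. This covers all real functions built from $x$ and real constants by arithmetic operations, $\exp$, $\log$, composition, inversion and indefinite integration. Such functions lie in one Hardy field by Speissegger (1999), and these operations preserve the existence of an equation \eqref{eq1.3}; see Boshernitzan and Rubel (1986). In particular a formula may involve $\Phi$, $\Phi^{-1}$ and $b_n$, and every quantile of $M_n$ has closed form.

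This paper answers both questions for fixed $t$. With closed form constants, the error in each moment is $(\log n)^{-\kappa+o(1)}$ for a finite $\kappa$. Likewise, no closed form approximates $\E M_n$ to within every power of $1/\log n$. The reason is that the expansions of the moments $\E|M_n|^p$, $p>0$, satisfy no algebraic differential equation, singly or jointly. With Hall's constants, further terms help until about $\log n$ of them have been taken, and we find the least error with its constant. To our knowledge, neither lower bound was known, even for $\E M_n$.

Several of our tools are classical. Lemma \ref{lem3.1} is the Cauchy--Heine proof of the Ramis--Sibuya theorem; see Loday-Richaud (2016). Reading late coefficients from an exponentially small jump is standard in exponential asymptotics; see Berry and Howls (1991). That such jumps respect algebraic differential relations is a principle of \'Ecalle (1981) and of Ramis; see van der Put and Singer (2003, Chapter 8). The use of a minimal relation goes back to H\"older (1887). Van den Dries et al. (1997) used divergent expansions to exclude formulas made from $\exp$, $\log$ and restricted analytic functions. Divergence is not enough here, since the Mills ratio has closed form and a divergent expansion. The new steps are an exact connection formula for the moments, \eqref{eq3.4} below, and the fact that the affine maps in this formula fail to commute in every direction.

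Section \ref{sec2} states the results. Section \ref{sec3} contains four lemmas and the proofs.

\section{Main results}\label{sec2}

Throughout, $t>0$ and the integer $r\ge1$ are fixed. Write
\[
\mu_p(n)=\E|M_n|^p,\qquad
m_{r,t}(n)=\E\left(\frac{|M_n|^t-d_n^*}{c_n^*}\right)^r,\qquad
m_r=\int_{-\infty}^\infty x^r\,d\Lambda(x).
\]
The first theorem concerns the choice of constants.

\begin{theorem}\label{thm2.1}
The following lower bounds hold.
\begin{itemize}
\item[(1).] Let $c$ and $d$ have closed form, and let $c_n=c(n)$ and $d_n=d(n)$ satisfy \eqref{eq1.1}. Then there is a finite $\kappa\ge0$ such that
\begin{equation}\label{eq2.1}
\left|\E\left(\frac{|M_n|^t-d_n}{c_n}\right)^r-m_r\right|=(\log n)^{-\kappa+o(1)}.
\end{equation}
For the given $r$ and $t$, every $\kappa>0$ occurs for some such $c$ and $d$.
\item[(2).] For $p>0$ and integers $q\ge0$, $D\ge1$, there is a finite $\kappa_0=\kappa_0(p,q,D)$ with the following property. If $g$ lies in a Hardy field and satisfies an equation \eqref{eq1.3} of total degree at most $D$ in $g,\dots,g^{(q)}$, then
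\[
|\mu_p(n)-g(n)|\ge(\log n)^{-\kappa_0}\qquad\mbox{for all }n\ge n_0(g).
\]
\end{itemize}
\end{theorem}

It rests on the following property of the expansions. Put $L_n=b_n^2/2$.

\begin{theorem}\label{thm2.2}
For each $p>0$, the sequence $b_n^{-p}\mu_p(n)$ has an asymptotic expansion $\hat f_p(L_n)$, where $\hat f_p\in\R[[L^{-1}]]$ has constant term $1$. For distinct $p_1,\dots,p_m>0$, the series $\hat f_{p_1},\dots,\hat f_{p_m}$ and all their derivatives are algebraically independent over the field of convergent Laurent series in $L^{-1}$.
\end{theorem}

The last theorem concerns the number of terms.

\begin{theorem}\label{thm2.3}
The moment $m_{r,t}(n)$ has an asymptotic expansion $\sum_{k\ge0}A_kb_n^{-2k}$ with $A_0=m_r$. Put
\[
\Delta_K(n)=m_{r,t}(n)-\sum_{k=0}^{K-1}A_kb_n^{-2k}.
\]
\begin{itemize}
\item[(1).] As $k\to\infty$, we have $A_k\sim(-1)^kt^{-r}(2k+2r-1)!!$. Hence the series diverges for every $n$.
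\item[(2).] As $n\to\infty$ and $K\to\infty$, with no relation between them,
\begin{equation}\label{eq2.2}
\Delta_K(n)\sim\frac{b_n^2}{b_n^2+2K}\,A_Kb_n^{-2K}.
\end{equation}
\item[(3).] As $n\to\infty$,
\begin{equation}\label{eq2.3}
\inf_{K\ge1}|\Delta_K(n)|\sim\frac{\sqrt\pi}{t^r}\,\frac{(2\log n)^{r+1/2}}{n},
\end{equation}
and $K=\lfloor b_n^2/2\rfloor$ attains this asymptotically.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{thm2.1}(2) also applies to $\E M_n$, which differs from $\mu_1(n)$ by $O(n2^{-n})$. The exponent $\kappa_0$ does not depend on the coefficients of \eqref{eq1.3}, so tuning them cannot improve the rate indefinitely. The proof gives no numerical value for $\kappa_0$.
\end{remark}

\begin{remark}
The Hardy field assumption cannot be dropped. Rubel (1981) found one equation \eqref{eq1.3} whose smooth solutions approximate any continuous function within any positive continuous error. Some restriction on the transformation of $M_n$ is also needed, since $-\log(-n\log\Phi(M_n))$ has exactly the law $\Lambda$. We do not treat powers that vary with $n$.
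\end{remark}

\begin{remark}
By \eqref{eq2.2} and Stirling's formula, $K\sim\lambda\log n$ terms with $0<\lambda\le1$ leave an error $n^{-\lambda(1-\log\lambda)+o(1)}$. In \eqref{eq2.3} the power index enters only through the factor $t^{-r}$. Thus the advantage of $t=2$ at the first order is absent at the best order.
\end{remark}

\begin{remark}
The first coefficients follow by expanding the integrand in the proof of Lemma \ref{lem3.2}. For $t\ne2$ one finds $A_1=r(\frac{t-2}{2}m_{r+1}-m_r-m_{r-1})$, as in Li and Peng (2016). For $t=2$ one finds $A_1=0$ and
\[
A_2=r\Big(\tfrac72m_{r-1}+3m_r+m_{r+1}\Big),\qquad
A_3=-r\Big(\tfrac{43}3m_{r-1}+14m_r+6m_{r+1}+\tfrac43m_{r+2}\Big).
\]
These agree with Theorem 2.1 of Zhou and Ling (2016). In formula (2.3) of the arXiv version of Li and Peng (2016), $A_2$ has the opposite sign and $A_3$ has extra terms. Our proofs use none of these values.
\end{remark}

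\section{Proofs}\label{sec3}

In estimates, $C$ and $c$ are positive constants which may change from line to line. Let $\Psi=1-\Phi$, regarded as an entire function. For complex $L$ with a specified argument, put
\begin{equation}\label{eq3.1}
b=\sqrt{2L},\qquad N=N(L)=2\sqrt{\pi L}\,e^L,\qquad
\theta=\frac{2L}{2L+1}\frac{d}{dL}.
\end{equation}
Then $N(L_n)=n$ and $\theta N=N$. The three sectors
\[
V_0:\ |\arg L|<\frac\pi5,\qquad
V_+:\ \frac\pi{10}<\arg L<\frac{5\pi}4,\qquad
V_-:\ -\frac{5\pi}4<\arg L<-\frac\pi{10}
\]
cover the punctured plane, and $V_+$ and $V_-$ overlap around the negative axis.

Call a triple $h=(h^0,h^+,h^-)$ \emph{admissible} if two conditions hold for large $|L|$. On each closed subsector of its sector, each component is holomorphic and $O(|L|^M)$, for a fixed $M$. On each closed subsector of an overlap, the two components differ by $O(e^{-c|L|})$. Admissible triples form an algebra, which is closed under $d/dL$ by Cauchy's estimates. It contains each convergent Laurent series in $L^{-1}$, as a triple with equal components.

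Let $\Sigma$ consist of a large circle $|w|=R$, oriented counterclockwise, and of one ray in each overlap, oriented from the circle to infinity. We regard $h$ as a function off $\Sigma$, equal to $0$ in the disc and to $h^0,h^+,h^-$ in the three outer regions. Let $J$ be its value on the left of $\Sigma$ minus its value on the right.

\begin{lemma}\label{lem3.1}
The components of an admissible triple $h$ have a common asymptotic expansion $\hat h\in\C((L^{-1}))$, uniformly on closed subsectors. The map $h\mapsto\hat h$ respects sums, products and derivatives. If $\hat h=0$, then $h^+=h^-=0$. If $h$ is bounded on closed subsectors, then $\hat h=\sum_{k\ge0}h_kL^{-k}$, and for $K\ge1$ and $L\notin\Sigma$ with $|L|>R$,
\begin{equation}\label{eq3.2}
h_K=-\frac1{2\pi i}\int_\Sigma J(w)w^{K-1}dw,\qquad
h(L)-\sum_{k<K}\frac{h_k}{L^k}=-\frac{L^{-K}}{2\pi i}\int_\Sigma J(w)w^{K-1}\frac{L\,dw}{L-w}.
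\end{equation}
\end{lemma}

\noindent\textbf{Proof.}~~After division by a power of $L$, we may assume that $h$ is bounded. Apply the residue theorem in the three outer regions to $h(w)\{(w-L)^{-1}-w^{-1}\}$, which is $O(|w|^{-2})$. This gives
\[
h(L)=h_0+\frac1{2\pi i}\int_\Sigma\frac{J(w)}{w-L}\,dw
\]
with a constant $h_0$. A finite geometric expansion of $(w-L)^{-1}$ yields \eqref{eq3.2}. Since $J$ decays exponentially,
\begin{equation}\label{eq3.3}
\Big|h(L)-\sum_{k<K}h_kL^{-k}\Big|\le C^KK!\,|L|^{-K},\qquad K\ge1,
\end{equation}
when $|L|\ge2R$ and $\arg L$ stays away from the rays. The rays may be placed anywhere in the overlaps. The $h_k$ do not depend on this choice, because they are the asymptotic coefficients of $h^0$ on the positive axis. Hence \eqref{eq3.3} holds for each component on each closed subsector. Uniform expansions of holomorphic functions on sectors may be added, multiplied and differentiated.

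If $\hat h=0$, optimizing $K$ in \eqref{eq3.3} gives $h^\pm=O(e^{-c|L|})$ on sectors of opening greater than $\pi$. Such a function vanishes by the Phragm\'en--Lindel\"of theorem. \qed

\medskip
For $p>0$ define the entire function
\[
G_p(\nu)=\nu\int_{-\infty}^\infty z^p\phi(z)e^{-\nu\Psi(z)}dz,
\qquad\mbox{where } z^p=e^{i\pi p}|z|^p\mbox{ for }z<0.
\]

\begin{lemma}\label{lem3.2}
For each $p>0$ there is an admissible triple $f_p$, whose components tend to $1$ as $|L|\to\infty$, with the following properties.
\begin{itemize}
\item[(1).] On $V_0\cap V_\pm$ we have $f_p^\pm-f_p^0=O(\exp(-|L|^{3/2}))$.
\item[(2).] On the negative axis, with $\arg L=\pi$ in \eqref{eq3.1},
\begin{equation}\label{eq3.4}
f_p^+=e^{-N}f_p^-+b^{-p}G_p(N).
\end{equation}
\item[(3).] $b_n^{-p}\mu_p(n)=f_p^0(L_n)+O(1/n)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}~~Put $u=L+x$, $z=\sqrt{2u}$ and $W=N\Psi(z)$. We integrate
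\begin{equation}\label{eq3.5}
(u/L)^{(p-1)/2}e^{-x-W}\,dx=b^{-p}z^pN\phi(z)e^{-N\Psi(z)}\,dz,
\end{equation}
taking the arguments of $u$ and $L$ in $(-\pi,\pi]$. For large $L\in V_0$, let $f_p^0(L)$ be the integral as $x$ goes vertically from $-2\log L$ to $-2\log|L|$, and then along the real axis to $+\infty$. For large $L$ with $\pi/10\le\arg L\le\pi$, let $f_p^+(L)$ be the integral over $x\in\R$.

We first estimate the integrand. The relation $\Psi(z)=z^{-1}\phi(z)(1+O(|z|^{-2}))$ holds uniformly for $|\arg z|\le\pi/2$; see Olver (1974, Chapter 3). Thus
\begin{equation}\label{eq3.6}
W=e^{-x}(L/u)^{1/2}\big(1+O(1/|u|)\big),\qquad |u|\ge1.
\end{equation}
For $x\ge0$, this and the boundedness of $\Psi$ near $0$ give
\[
|W|\le Ce^{-x}\Big(\frac{|L|}{1+|u|}\Big)^{1/2}\le Ce^{-x}(1+x)^{1/2}\le C.
\]
For real $x\le0$ on either path, we have $c\le|u/L|\le1+|x|$ and $|\arg(L/u)^{1/2}|\le9\pi/20$. Therefore
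\begin{equation}\label{eq3.7}
\operatorname{Re}W\ge ce^{|x|}(1+|x|)^{-1/2}.
\end{equation}
On the vertical segment, $u/L\to1$ and $e^{-x}$ has modulus $|L|^2$ and argument at most $2\pi/5$ in absolute value. So $\operatorname{Re}W\ge c|L|^2$ there. Together with \eqref{eq3.7}, this proves (1) for $f_p^+$.

If $x\ge0$ and $|u|\le|L|/2$, then $x\ge|L|/2$. Since $|u/L|^{(p-1)/2}\le|u/L|^{-1/2}$ there, these $x$ contribute $O(|L|e^{-|L|/2})$. On the remaining real parts of the paths, $c\le|u/L|\le1+|x|$. Dominated convergence now shows that $f_p^0$ and $f_p^+$ tend to $\int d\Lambda=1$. The same bounds show that they are holomorphic in the interiors of their domains. Moreover $f_p^+$ is continuous up to the negative axis: integrate with respect to $\operatorname{Re}u$, and dominate $|u|^{(p-1)/2}$ near $0$ by $|\operatorname{Re}u|^{-1/2}$. Define $f_p^-(L)=\overline{f_p^+(\bar L)}$. Then (1) holds for $f_p^-$ by symmetry.

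Now let $\arg L=\pi$, so that $b$ and $N$ lie on the positive imaginary axis. The variable $z$ runs from $i\infty$ to $0$ and then to $+\infty$. On the first part of this path, each of $b^{-p}z^p$, $N\phi(z)\,dz$ and $N(\Psi(z)-\frac12)$ is real. Hence, for some real $S=S(L)$,
\[
f_p^+=e^{-N/2}S+b^{-p}N\int_0^\infty z^p\phi(z)e^{-N\Psi(z)}dz.
\]
Complex conjugation gives
\[
f_p^-=e^{N/2}S-e^{i\pi p}b^{-p}N\int_0^\infty z^p\phi(z)e^{N\Psi(z)}dz.
\]
Eliminating $S$ and using $1-\Psi(z)=\Psi(-z)$, we obtain \eqref{eq3.4}. By Morera's theorem, the right side of \eqref{eq3.4} continues $f_p^+$ to $\pi\le\arg L<5\pi/4$. There $f_p^+-f_p^-=O(|N|)=O(e^{-|L|/2})$, since $G_p(0)=0$. Continue $f_p^-$ by conjugation. The triple is then admissible.

Finally let $L=L_n$ and $z_0=(2L-4\log L)^{1/2}$. By \eqref{eq3.6}, $y_0=n\Psi(z_0)\sim L^2$. We compare
\[
b_n^pf_p^0(L_n)=\int_{z_0}^\infty z^pn\phi(z)e^{-n\Psi(z)}dz
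\quad\mbox{and}\quad
\mu_p(n)=\int_{-\infty}^\infty|z|^pn\phi(z)(1-\Psi(z))^{n-1}dz.
\]
The range $z\le z_0$ contributes at most $Cne^{-y_0/2}=O(1/n)$ to the second integral. For $z\ge z_0$, substitute $y=n\Psi(z)\in(0,y_0]$. From $\Psi(z)\le e^{-z^2/2}$ we get $(z/b_n)^p\le C(1+|\log y|)^{p/2}$. Also
\[
|(1-y/n)^{n-1}-e^{-y}|\le Cn^{-1}(y+y^2)e^{-y},\qquad 0<y\le y_0.
\]
Integration in $y$ proves (3). \qed

\medskip
Lemmas \ref{lem3.1} and \ref{lem3.2} give the expansion $\hat f_p$ of Theorem \ref{thm2.2}. They also give that of Theorem \ref{thm2.3}. Indeed, $b_n^t/c_n^*=\alpha(L_n)$ and $d_n^*/b_n^t=\beta(L_n)$ for rational functions with $\alpha(L)\sim2L/t$ and $\beta(L)\to1$. With $f_0=1$, the admissible triple
\begin{equation}\label{eq3.8}
h=\alpha^r\sum_{j=0}^r\binom rj(-\beta)^{r-j}f_{jt}
\qquad\mbox{satisfies}\qquad
m_{r,t}(n)=h^0(L_n)+O(L_n^r/n).
\end{equation}
Normalized maxima of nonnegative iid variables which converge in law to $\Lambda$ also converge in all moments (Pickands, 1968). Applied to $\max(X_i,0)^t$, this gives $m_{r,t}(n)\to m_r$, since the event $M_n<0$ makes an exponentially small contribution. Thus $\hat h$ is a power series in $L^{-1}$ with constant term $m_r$. It follows that $h$ is bounded on closed subsectors and that $A_k=2^kh_k$.

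\begin{lemma}\label{lem3.3}
For distinct $p_1,\dots,p_m>0$, the functions
\[
\Big(\nu\frac d{d\nu}\Big)^k\Big[G_{p_i}(\nu)-G_{p_i}'(0)(1-e^{-\nu})\Big],\qquad 1\le i\le m,\quad k\ge0,
\]
are linearly independent over $\C$.
\end{lemma}

\noindent\textbf{Proof.}~~We have
\[
G_p(\nu)=\sum_{j\ge1}(-1)^{j-1}e_{p,j}\frac{\nu^j}{j!},\qquad
e_{p,j}=\int_{-\infty}^\infty z^p\,j\phi(z)\Psi(z)^{j-1}dz.
\]
Here $j\phi\Psi^{j-1}$ is the density of $-M_j$. Hence $e_{p,j}=e^{i\pi p}\mu_p(j)+O(j2^{-j})\sim e^{i\pi p}(2\log j)^{p/2}$. A linear relation would give polynomials $Q_i$, not all zero, with
\[
\sum_{i=1}^mQ_i(j)(e_{p_i,j}-e_{p_i,1})=0,\qquad j\ge1.
\]
This is impossible, because the nonzero terms have the distinct orders of growth $j^{\deg Q_i}(\log j)^{p_i/2}$. \qed

\medskip
Let $\widehat{\mathcal R}$ be the ring of finite sums $\sum_aL^a\hat h_a$, where the exponents $a$ are real and distinct modulo $1$, and $\hat h_a\in\C((L^{-1}))$. Every nonzero element has a leading term. Let $\mathcal R$ be the subring in which all the $\hat h_a$ converge. Put $\hat F_p=b^p\hat f_p\in\widehat{\mathcal R}$.

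To compare these series with closed forms, let $\mathcal H$ be a Hardy field in the variable $x$. If a $C^1$ germ $y$ satisfies $y'=P(y)/Q(y)$, with $P,Q\in\mathcal H[Y]$ and $Q(y)$ eventually nonzero, then $\mathcal H(y)$ is a Hardy field (Rosenlicht, 1983, Theorem 2). We may therefore enlarge $\mathcal H$ so that it contains $\R$, $x$, the inverse function $L=L(x)$ of $N$, and all real powers of $L$. Then $\theta=x\,d/dx$.

For $g\in\mathcal H$, the germ $|g|$ is eventually comparable with each power of $L$. So the limit
\[
v(g)=-\lim_{x\to\infty}\frac{\log|g|}{\log L}\in[-\infty,\infty]
\]
exists. The set $\mathcal O=\{v>-\infty\}$ is a ring, and $\mathcal O/\{v=\infty\}$ is a field with valuation $v$. Let $\mathcal K$ be its completion, and write $\bar g$ for the image of $g\in\mathcal O$. Each series in $\widehat{\mathcal R}$ with real coefficients converges in $\mathcal K$, and its valuation is minus its leading exponent. These series thus form a subring of $\mathcal K$.

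\begin{lemma}\label{lem3.4}
With this notation, the following statements hold.
\begin{itemize}
\item[(1).] $\theta$ induces a derivation of $\mathcal K$ which does not decrease $v$. It acts termwise on series.
\item[(2).] If $g\in\mathcal O$ satisfies \eqref{eq1.3} with degree at most $D$ in $g,\dots,g^{(q)}$, then $Q(\bar g,\theta\bar g,\dots,\theta^q\bar g)=0$ for a nonzero polynomial $Q$ of degree at most $D$ with constant real coefficients.
\item[(3).] If $g_0,\dots,g_m\in\mathcal O$ and $\kappa=v(\bar g_0+\sum_{i\ge1}\bar g_i\hat F_{p_i})$ is finite, then
\[
\Big|g_0(n)+\sum_{i=1}^mg_i(n)\mu_{p_i}(n)\Big|=(\log n)^{-\kappa+o(1)}.
\]
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.}~~Regard $g\in\mathcal H$ as a function of $L$. If $v(dg/dL)<a$, then $|dg/dL|\ge L^{-a}$ eventually. The mean value theorem gives $|g(L+1)-g(L)|\ge cL^{-a}$, so $v(g)\le a$. Hence $v(\theta g)=v(dg/dL)\ge v(g)$. Thus $\theta$ passes to the quotient and extends by continuity, which proves (1).

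For (2), substitute $g^{(k)}=x^{-k}\theta(\theta-1)\cdots(\theta-k+1)g$ in \eqref{eq1.3}. This is an invertible linear change of variables. After division by a power of $x$, the equation becomes a finite sum
\[
\sum_{j\ge0}x^{-j}Q_j(g,\theta g,\dots,\theta^qg)=0,
\]
where the $Q_j$ have constant coefficients and degree at most $D$, and $Q_0\ne0$. Since $v(1/x)=\infty$, we may take $Q=Q_0$.

For (3), replace each $\hat F_{p_i}$ by a sufficiently long partial sum. The resulting element of $\mathcal H$ has valuation $\kappa$. Its value at $n$ differs from $g_0(n)+\sum_ig_i(n)\mu_{p_i}(n)$ by $O(L_n^{-\kappa-1})$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2.2}.}~~Fix $q\ge0$. Let $Y=(Y_{i,k})$ be indeterminates and let $\hat F=(\theta^k\hat F_{p_i})$, where $1\le i\le m$ and $0\le k\le q$. We shall prove that
\begin{equation}\label{eq3.9}
\mathcal I:=\{P\in\mathcal R[Y]:P(\hat F)=0\}=\{0\}.
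\end{equation}
This suffices, because $\hat F$ is obtained from the derivatives of the $\hat f_{p_i}$ by a triangular linear map which is invertible over $\mathcal R$.

We work far out on the negative axis and take $\arg L=\pi$ in all powers of $L$. Put $F^\pm=(\theta^k(b^{p_i}f_{p_i}^\pm))$. For any $P\in\mathcal R[Y]$ we can write
\[
P(F^\pm)=\sum_aL^ah_a^\pm,\qquad P(\hat F)=\sum_aL^a\hat h_a,
\]
with admissible triples $h_a$ and finitely many exponents $a$, distinct modulo $1$. By Lemma \ref{lem3.1} there are two cases:
\begin{equation}\label{eq3.10}
\begin{array}{ll}
P(F^+)=P(F^-)=0,&\mbox{if }P\in\mathcal I;\\[2pt]
|P(F^-)|\sim c|L|^a\mbox{ for some }c>0,\ a\in\R,\quad&\mbox{if }P\notin\mathcal I.
\end{array}
\end{equation}

Identify $Y$ with the $m$-tuple of truncated series $Y_i(s)=\sum_{k\le q}Y_{i,k}s^k/k!$, taken modulo $s^{q+1}$. Let $G=(G_{p_1},\dots,G_{p_m})$. For $\nu\in\C$ define an invertible affine map of $\C^{m(q+1)}$ by
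\[
(T_\nu Y)(s)=\exp(-\nu e^s)\,Y(s)+G(\nu e^s).
\]
Multiply \eqref{eq3.4} by $b^p$ and apply $\theta^k$. Since $\theta N=N$, Leibniz's rule gives
\begin{equation}\label{eq3.11}
F^+=T_NF^-.
\end{equation}

We claim that $P\in\mathcal I$ implies $P\circ T_\nu\in\mathcal I$ for every constant $\nu\in\C$. Write
\[
P(T_\nu Y)=\sum_{l=1}^{l_0}\varphi_l(\nu)P_l(Y),
\]
with $P_l\in\mathcal R[Y]$ and nonzero entire functions $\varphi_l$. After a change of basis in the span of the $\varphi_l$, their orders of vanishing at $0$ are strictly increasing. By \eqref{eq3.10} and \eqref{eq3.11},
\[
\sum_l\varphi_l(N)P_l(F^-)=P(F^+)=0.
\]
Division by $\varphi_1(N)$ gives $P_1(F^-)=O(|N||L|^C)$, which is exponentially small on the negative axis. By \eqref{eq3.10}, $P_1\in\mathcal I$ and $P_1(F^-)=0$. Repeating the argument gives $P_l\in\mathcal I$ for all $l$, and the claim follows.

Suppose that $\mathcal I\ne\{0\}$, and choose a nonzero $P\in\mathcal I$ of least total degree in $Y$. The maps $T_\nu T_\eta$ and $T_\eta T_\nu$ have the same linear part. Their difference is the constant vector
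\[
\tau_{\nu,\eta}(s)=\big(1-\exp(-\eta e^s)\big)G(\nu e^s)-\big(1-\exp(-\nu e^s)\big)G(\eta e^s).
\]
So $P\circ T_\nu T_\eta-P\circ T_\eta T_\nu$ belongs to $\mathcal I$ and has smaller degree than $P$. It is therefore zero. As $T_\eta T_\nu$ is invertible, $P(Y+\tau_{\nu,\eta})=P(Y)$.

Let $\Pi$ be the group of all $\tau\in\C^{m(q+1)}$ with $P(Y+\tau)=P(Y)$. It is a linear subspace, because for $\tau\in\Pi$ the polynomial $\lambda\mapsto P(Y+\lambda\tau)-P(Y)$ vanishes at all integers. Hence $\Pi$ contains the vectors
\[
\frac{\partial\tau_{\nu,\eta}}{\partial\eta}\Big|_{\eta=0}
=e^s\Big[G(\nu e^s)-G'(0)\big(1-\exp(-\nu e^s)\big)\Big],\qquad\nu\in\C.
\]
The coordinates of the bracket are the functions in Lemma \ref{lem3.3} with $k\le q$, so the brackets span $\C^{m(q+1)}$. Multiplication by $e^s$ is invertible, and therefore $\Pi=\C^{m(q+1)}$. Thus $P$ does not depend on $Y$, and $P=P(\hat F)=0$. This contradiction proves \eqref{eq3.9}. \qed

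\medskip
\noindent\textbf{Proof of Theorem \ref{thm2.1}.}~~(1). Take $\mathcal H$ containing $c$ and $d$. By the convergence of types theorem, $c_n/c_n^*\to1$ and $(d_n-d_n^*)/c_n^*\to0$. Hence $v(c)$ and $v(d)$ are finite, and the left side of \eqref{eq2.1} tends to $0$. By Lemma \ref{lem3.4}(3), it suffices to show that
\begin{equation}\label{eq3.12}
\bar c^{\,-r}\sum_{j=0}^r\binom rj(-\bar d)^{r-j}\hat F_{jt}-m_r\ne0\quad\mbox{in }\mathcal K,
\end{equation}
where $\hat F_0=1$. By Lemma \ref{lem3.4}(2), $\bar c$ and $\bar d$ satisfy algebraic differential equations over $\R$. Together with all their derivatives, they therefore generate a field $\mathcal K_0$ of finite transcendence degree $\sigma$ over $\R$.

If \eqref{eq3.12} fails, then $\hat F_{rt}$ is a linear combination of $1,\hat F_t,\dots,\hat F_{(r-1)t}$ over $\mathcal K_0$. Differentiate this relation up to $\sigma$ times. It follows that the $r(\sigma+1)$ elements $\theta^k\hat F_{jt}$, with $1\le j\le r$ and $0\le k\le\sigma$, lie in a field of transcendence degree at most
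\[
\sigma+(r-1)(\sigma+1)<r(\sigma+1)
\]
over $\R$. This contradicts \eqref{eq3.9}, so \eqref{eq2.1} holds.

Now fix $\kappa>0$. Let $\hat m_j(\varepsilon)$ be the expansion of $m_{j,t}(n)$ in $\varepsilon=b_n^{-2}$, with $\hat m_0=m_0=1$. The equation
\[
\sum_{j=0}^r\binom rj(-\delta)^{r-j}\hat m_j(\varepsilon)=m_r
\]
holds at $\varepsilon=\delta=0$, where the derivative of its left side in $\delta$ is $-rm_{r-1}$. This is nonzero, because all cumulants of $\Lambda$ are positive. Hence the equation has a formal solution $\delta\in\varepsilon\R[[\varepsilon]]$. Truncate it at a degree greater than $\kappa$, evaluate at $b_n^{-2}$, and add $b_n^{-2\kappa}$. Call the result $\delta_n$. Then $c_n=c_n^*$ and $d_n=d_n^*+c_n^*\delta_n$ have closed form and satisfy \eqref{eq1.1}. The error in the $r$-th moment is asymptotic to $-rm_{r-1}b_n^{-2\kappa}$.

(2). Consider the real polynomials $Q$ of degree at most $D$ in $q+1$ variables. By \eqref{eq3.9}, the linear map $Q\mapsto Q(\hat F_p,\dots,\theta^q\hat F_p)\in\widehat{\mathcal R}$ is injective. Its image has finite dimension, and series with distinct leading exponents are linearly independent. So there is a finite $\kappa_1=\kappa_1(p,q,D)$ such that
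\[
v\big(Q(\hat F_p,\dots,\theta^q\hat F_p)\big)\le\kappa_1\qquad\mbox{for all }Q\ne0.
\]

Take $\mathcal H$ containing $g$. If $g\notin\mathcal O$, then $|\mu_p(n)-g(n)|\to\infty$. Otherwise take $Q$ from Lemma \ref{lem3.4}(2), and put $\kappa=v(\hat F_p-\bar g)$. If $\kappa\ge0$, then all $\theta^k\bar g$ and $\theta^k\hat F_p$ have valuation at least $-p/2$, and their differences have valuation at least $\kappa$. Thus
\[
\kappa_1\ge v\big(Q(\hat F_p,\dots,\theta^q\hat F_p)-Q(\bar g,\dots,\theta^q\bar g)\big)\ge\kappa-Dp/2.
\]
By Lemma \ref{lem3.4}(3), the assertion holds with $\kappa_0=1+\max(0,\kappa_1+Dp/2)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2.3}.}~~Let $h$ be the triple in \eqref{eq3.8}. As $L=-s\to-\infty$, we have $N=2i\sqrt{\pi s}\,e^{-s}$. For each $p>0$, \eqref{eq3.4} gives
\[
f_p^+-f_p^-=(e^{-N}-1)f_p^-+O(s^{-p/2}|N|)=-N(1+o(1)),
\]
while $f_0$ has no jump. Since $\sum_{j=1}^r\binom rj(-1)^{r-j}=-(-1)^r$, we obtain
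\begin{equation}\label{eq3.13}
\omega(s):=\frac{h^+(-s)-h^-(-s)}{2\pi i}\sim\frac{(2/t)^r}{\sqrt\pi}\,s^{r+1/2}e^{-s}.
\end{equation}

Take the rays of $\Sigma$ in the directions $\pm\pi/6$ and $\pi$. By Lemma \ref{lem3.2}(1), the jump on the first two rays is $O(\exp(-|w|^{3/2}/2))$. For real $L\ge2R$, the factor $L/(L-w)$ is bounded on $\Sigma$. So these two rays and the circle contribute $O(C^K\Gamma(2K/3))$ to both integrals in \eqref{eq3.2}. Uniformly in $L\ge2R$, it follows that
\begin{align}
(-1)^Kh_K&=\int_R^\infty\omega(s)s^{K-1}ds+O\big(C^K\Gamma(2K/3)\big),\label{eq3.14}\\
(-L)^K\Big(h^0(L)-\sum_{k<K}h_kL^{-k}\Big)&=\int_R^\infty\omega(s)s^{K-1}\frac{L\,ds}{L+s}+O\big(C^K\Gamma(2K/3)\big).\label{eq3.15}
\end{align}
Put $B_K=\pi^{-1/2}(2/t)^r\Gamma(K+r+\frac12)$. The error terms above are $o(B_K/K)$. By \eqref{eq3.13} and \eqref{eq3.14},
\[
A_K=2^Kh_K\sim(-1)^K2^KB_K=(-1)^kt^{-r}(2k+2r-1)!!\,\Big|_{k=K},
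\]
which proves (1).

Let $Z_K$ have the gamma distribution with shape $K+r+\frac12$ and scale $1$. By \eqref{eq3.13}, the integral in \eqref{eq3.15} equals
\[
\frac{B_KL}{L+K}\,\E\Big[\rho(Z_K)\frac{L+K}{L+Z_K}\Big],
\]
where $\rho$ is bounded and tends to $1$ at infinity. We have
\[
\Big|\frac{L+K}{L+Z_K}-1\Big|\le\Big|\frac K{Z_K}-1\Big|,
\]
and the right side tends to $0$ in mean. Hence, as $K\to\infty$, uniformly in $L\ge2R$,
\begin{equation}\label{eq3.16}
h^0(L)-\sum_{k<K}h_kL^{-k}=(-1)^KU_K(L)(1+o(1)),\qquad
U_K(L)=\frac{B_KL^{1-K}}{L+K}.
\end{equation}

The ratio
\[
\frac{U_{K+1}(L)}{U_K(L)}=\frac{K+r+\frac12}{L}\cdot\frac{L+K}{L+K+1}
\]
increases with $K$ and crosses $1$ at $K=L+O(1)$. For any $K=L+O(1)$, Stirling's formula gives $U_K(L)\sim2^{-1/2}(2L/t)^re^{-L}$. Since $e^{-L_n}=\sqrt{2\pi}\,b_n/n$, we get
\begin{equation}\label{eq3.17}
\min_{K\ge1}U_K(L_n)\sim U_{\lfloor L_n\rfloor}(L_n)\sim\frac{\sqrt\pi\,b_n^{2r+1}}{t^rn}.
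\end{equation}
The error $O(L_n^r/n)$ in \eqref{eq3.8} does not depend on $K$, and it is of smaller order than \eqref{eq3.17}. So \eqref{eq3.16} yields $\Delta_K(n)\sim(-1)^KU_K(L_n)$ as $n,K\to\infty$, which is (2).

It remains to consider bounded $K$. By (1), for each fixed $K$ there is a least $k\ge K$ with $A_k\ne0$. Then $\Delta_K(n)\sim A_kb_n^{-2k}$, which is of larger order than \eqref{eq3.17}. Thus (3) follows from (2) and \eqref{eq3.17}. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berry, M.V. and Howls, C.J. (1991). Hyperasymptotics for integrals with saddles. \emph{Proc. R. Soc. Lond. A} 434, 657--675.
\item Boshernitzan, M. and Rubel, L.A. (1986). Coherent families of polynomials. \emph{Analysis} 6, 339--389.
\item van den Dries, L., Macintyre, A. and Marker, D. (1997). Logarithmic-exponential power series. \emph{J. London Math. Soc.} 56, 417--434.
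\item \'Ecalle, J. (1981). \emph{Les fonctions r\'esurgentes}, I, II. Publ. Math. Orsay.
\item Gasull, A., Jolis, M. and Utzet, F. (2015). On the norming constants for normal maxima. \emph{J. Math. Anal. Appl.} 422, 376--396.
\item Hall, P. (1980). Estimating probabilities for normal extremes. \emph{Adv. Appl. Probab.} 12, 491--500.
\item H\"older, O. (1887). Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen. \emph{Math. Ann.} 28, 1--13.
\item Lei, L., Ma, Y. and Tian, B. (2025). Revisit on the convergence rate of normal extremes. arXiv:2507.09496.
\item Li, T. and Peng, Z. (2016). Moments convergence of powered normal extremes. arXiv:1607.02245.
\item Loday-Richaud, M. (2016). \emph{Divergent Series, Summability and Resurgence II}. Lecture Notes in Math. 2154, Springer.
\item Nadarajah, S. (2015). Complete asymptotic expansions for normal extremes. \emph{Statist. Probab. Lett.} 103, 127--133.
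\item Nair, K.A. (1981). Asymptotic distribution and moments of normal extremes. \emph{Ann. Probab.} 9, 150--153.
\item Olver, F.W.J. (1974). \emph{Asymptotics and Special Functions}. Academic Press.
\item Pickands, J. (1968). Moment convergence of sample extremes. \emph{Ann. Math. Statist.} 39, 881--889.
\item van der Put, M. and Singer, M.F. (2003). \emph{Galois Theory of Linear Differential Equations}. Springer.
\item Rosenlicht, M. (1983). Hardy fields. \emph{J. Math. Anal. Appl.} 93, 297--311.
\item Rubel, L.A. (1981). A universal differential equation. \emph{Bull. Amer. Math. Soc.} 4, 345--349.
\item Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} 508, 189--211.
\item Wadsworth, J.L., Tawn, J.A. and Jonathan, P. (2010). Accounting for choice of measurement scale in extreme value modeling. \emph{Ann. Appl. Stat.} 4, 1558--1578.
\item Zarfaty, L., Barkai, E. and Kessler, D.A. (2021). Accurately approximating extreme value statistics. \emph{J. Phys. A} 54, 315205. arXiv:2006.13677.
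\item Zhou, W. and Ling, C. (2016). Higher-order expansions of powered extremes of normal samples. \emph{Statist. Probab. Lett.} 111, 12--17. arXiv:1512.08879.
\item Zhu, Y. and Xiao, H. (2023). Improved convergence rates of normal extremes. In \emph{Robust and Multivariate Statistical Methods}, Springer.
\end{list}}

\end{document}
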